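\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE ORACLE INEQUALITY FOR NOISE LEVEL ESTIMATION
IN HIGH-DIMENSIONAL LINEAR MODELS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
Golubev and Krymova estimated the noise level in the Gaussian model
$Y=X\beta+\sigma\xi$ from the residuals of an adaptively chosen spectral
regularization, and bounded the mean distance from their estimator to
$\|\sigma\xi\|^2/n$. We give a short, self-contained proof of their oracle
inequality. Every stochastic term is controlled by one elementary maximal
inequality, which follows from a change of measure and a telescoping sum. No
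chaining or decomposition into blocks is needed. The argument also gives a
smaller remainder, a better leading constant, and an envelope inequality that
they conjectured.
\end{quotation}

\section{Introduction and main result}

Suppose that we observe
\[
Y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),
\]
and wish to estimate $\sigma^2$. The $n\times p$ matrix $X$, of rank $p\le n$,
is given, and $\beta\in\mathbb R^p$ is not. Least squares leaves only $n-p$
degrees of freedom in the residuals, which is too few when $p$ is close to
$n$. Golubev and Krymova \cite{GK} therefore use the residuals of
\[
\widehat\beta_\alpha=H_\alpha(X^\top X)(X^\top X)^{-1}X^\top Y,
\qquad \alpha\in\A=[\alpha_{\min},\alpha_{\max}].
\]
The functions $H_\alpha:\mathbb R^+\to[0,1]$ are \emph{ordered} in the sense
of Kneip \cite{K}: of any two of them, one is everywhere at most the other.
Tikhonov regularization and spectral cut-off are examples.

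Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $X^\top X$. In an
orthonormal basis of left singular vectors of $X$ the model reads
\begin{equation}\label{seq}
\bar Y_k=\mu_k+\sigma\xi_k,\qquad k=1,\dots,n,
\end{equation}
where $\mu_k$ are the coordinates of $X\beta$. The rotation changes neither
the law nor the norm of the noise, so we keep the letter $\xi$. Put
$g_k(\alpha)=1-[1-H_\alpha(\lambda_k)]^2$ for $k\le p$ and $g_k(\alpha)=0$ for
$k>p$. The vectors $g(\alpha)\in[0,1]^n$ form a \emph{chain}, that is, any two
of them are comparable coordinatewise. Write
\[
W(\alpha)=\sum_{k=1}^n g_k(\alpha),\quad
D(\alpha)=\sum_{k=1}^n g_k^2(\alpha),\quad
B(\alpha)=\sum_{k=1}^n[1-g_k(\alpha)]\mu_k^2,
\]
and $q(\alpha)=W(\alpha)/[n-W(\alpha)]$. As in \cite{GK}, the endpoints of
$\A$ correspond to the strongest and the weakest regularization:
\[
D_0\stackrel{\rm def}{=}D(\alpha_{\max})\le D(\alpha)\le D(\alpha_{\min}),
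\qquad\alpha\in\A.
\]
The candidate estimators of $\sigma^2$ are
\begin{equation}\label{est}
\widehat\sigma^2_\alpha=\frac{\|Y-X\widehat\beta_\alpha\|^2}{n-W(\alpha)}
=\frac{1+q(\alpha)}{n}\sum_{k=1}^n[1-g_k(\alpha)]\bar Y_k^2 .
\end{equation}
An estimator $\widetilde\sigma^2$ is compared with what one would use if the
noise itself were observed, by means of the loss
\[
\Delta(\widetilde\sigma^2)=\bigl|n\widetilde\sigma^2-\|\sigma\xi\|^2\bigr|.
\]

\noindent\textbf{Condition A.} \textit{There is a constant $K$, independent of
$n$, such that $W(\alpha)\le KD(\alpha)$ for all $\alpha\in\A$.}
\medskip

The choice of $\alpha$ rests on a deterministic envelope for the process
$\sum_k g_k(\alpha)(\xi_k^2-1)$. Throughout, $\epsilon\in(0,1]$ is fixed,
$[x]_+=\max\{x,0\}$, and $C$ stands for absolute constants. For $\kappa\ge1$
and $D\ge D_0$ define
\[
U_\kappa(D)=\sqrt{2D\bigl[\ell+2(1+\epsilon)\log(\kappa\ell)\bigr]_+},
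\qquad \ell=\log\frac{D}{D_0},
\]
with $U_\kappa(D_0)=0$. This function is nondecreasing in $\kappa$.

\begin{theorem}\label{th1}
Let $\mathcal C\subset[0,1]^n$ be a chain such that $\|a\|^2\ge D_0\ge5$ for
all $a\in\mathcal C$. Then
\[
\E\sup_{a\in\mathcal C}\biggl[\Bigl|\sum_{k=1}^n a_k(\xi_k^2-1)\Bigr|
-U_1(\|a\|^2)\biggr]_+\le\frac{C\sqrt{D_0}}{\epsilon}.
\]
\end{theorem}

\noindent\textbf{Remark.} Theorem 1 of \cite{GK}, whose proof also uses the
lower bound on $D_0$, is this inequality for the chain $\{g(\alpha)\}$ and the
larger envelope
\[
V_\epsilon(\alpha)=(1+\epsilon)\,U_{Q/\epsilon^2}\bigl(D(\alpha)\bigr),
\qquad Q=\frac{4}{(\sqrt2-1)^2}.
\]
The remark following that theorem conjectures the inequality for
$U_{1/\epsilon}$. Theorem~\ref{th1} confirms it, since
$U_{1/\epsilon}\ge U_1$.
\medskip

The regularization parameter of \cite{GK} is a (measurable) minimizer
\[
\widehat\alpha=\arg\min_{\alpha\in\A}\;
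\widehat\sigma_\alpha^2\Bigl[1+\frac{V_\epsilon(\alpha)}{n}\Bigr],
\]
and the benchmark for the resulting estimator is
\[
r=r_{\A,\epsilon}(\beta)=\inf_{\alpha\in\A}
\Bigl[1+\frac{V_\epsilon(\alpha)}{n}\Bigr]
\Bigl\{[1+q(\alpha)]B(\alpha)+\sigma^2V_\epsilon(\alpha)\Bigr\}.
\]

\begin{theorem}\label{th2}
Assume Condition A, $D_0\ge5$, and $D(\alpha_{\min})/n\to0$ as $n\to\infty$.
For every $\gamma\in(0,\epsilon)$ there is $n_\gamma$, independent of $\beta$
and $\sigma$, such that for $n\ge n_\gamma$
\begin{equation}\label{main}
\E\Delta(\widehat\sigma^2_{\widehat\alpha})\le
\frac1\gamma\biggl[r_{\A,\epsilon}(\beta)
+\frac{C\sigma^2\sqrt{D_0}}{\epsilon}\biggr].
\end{equation}
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The formula for $V_\epsilon$ in \cite{GK} has no positive part, so it is
undefined when $D(\alpha)$ is very close to $D_0$. We have set it to zero
there. Other conventions work equally well, because the proof uses only
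\begin{equation}\label{pen}
(1+\epsilon)U_1\bigl(D(\alpha)\bigr)\le V_\epsilon(\alpha)
\le C_\epsilon\sqrt{D(\alpha)\log n},
\end{equation}
where $C_\epsilon$ depends on $\epsilon$ alone. The upper bound holds since
$D(\alpha)\le n$.

\item Theorem~\ref{th2} contains the main result of \cite{GK}. Theorem 2 there
asserts, under the same hypotheses and for $\gamma<\epsilon/(1+\epsilon)$, that
\begin{equation}\label{old}
\E\Delta(\widehat\sigma^2_{\widehat\alpha})\le\frac r\gamma
\biggl\{1+\frac{\log^{-1/8}\rho}{D_0^{1/4}}
+\Bigl[\frac{C}{(\epsilon-\gamma-\gamma\epsilon)\rho}\Bigr]^{1/2}\biggr\}^2,
\qquad\rho=\frac{r}{\sigma^2\sqrt{D_0}}.
\end{equation}
The right side of \eqref{main} equals $(r/\gamma)[1+C/(\epsilon\rho)]$. Hence
\eqref{old} holds even with its logarithmic term deleted. Moreover, the factor
$1/\gamma$ can now approach $1/\epsilon$ rather than $1+1/\epsilon$.

In \cite[(18)]{GK}, $\rho$ is printed as the reciprocal of the ratio above.
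Formula (46) and Remark 4 there show that \eqref{old} is what is meant. If one
keeps the printed $\rho$, the bound, again without the logarithmic term, still
follows from \eqref{main} whenever $r\ge\sigma^2\sqrt{D_0}$. This is automatic
if $V_\epsilon$ is truncated below at $\sqrt{D_0}$, which \eqref{pen} permits.
Some such restriction is necessary for the printed version: when
$V_\epsilon(\alpha_{\max})=0$, its right side tends to zero as $\beta\to0$,
whereas $\Delta(\widehat\sigma^2_{\widehat\alpha})\ge
[\|\sigma\xi\|^2-n\widehat\sigma^2_{\alpha_{\max}}]_+$.

\item The only earlier proof known to us is that of \cite{GK}. It imports two
maximal inequalities for ordered processes from \cite{G16}, cuts $\A$ into
geometric blocks, and treats the two tails separately. It then handles the
fluctuations of $\|\xi\|^2$ by an entropy inequality, and solves implicit
inequalities for $\E V_\epsilon(\widehat\alpha)$ and $\E B(\widehat\alpha)$.
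Below, Lemma~\ref{lem} is the only probabilistic tool, and neither of these two
expectations has to be estimated, since the loss is compared pointwise with the
criterion being minimized. For the usual treatment of ordered smoothers by
chaining, see \cite{K,KPY}.

\item The ingredients have well-known origins. Lemma~\ref{lem} is a version of
Ville's inequality \cite{V}, combined with the method of mixtures of Robbins
and Siegmund \cite{RS}. Our mixing density is modelled on those used for the
law of the iterated logarithm. Newman and Wright \cite{NW} showed that positive
dependence can replace the martingale property in first-passage arguments. The
closest statement we know is Ville's inequality for demi-supermartingales
\cite[Lemma 2.3]{M}. The observation made here is that the exponential tilts of
an ordered process have exactly the monotonicity that such arguments need.
Finally, Laurent and Massart \cite{LM} exploit, for quadratic functionals, the
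fact that only one side of the error of a penalized estimator needs uniform
control. No result of these papers is assumed below.
\end{enumerate}

\section{Noise level estimation in nonlinear regression}

The proofs use only \eqref{seq}, \eqref{est} and the chain property, so they
also cover the spline example of \cite{GK}. Let $Y_i=f(X_i)+\sigma\xi_i$ with
$X_i\in[0,1]$ and $\int_0^1(f^{(m)})^2\le L$. In the Demmler--Reinsch basis
\cite{DR}, with eigenvalues $\nu_k$, the data take the form \eqref{seq} with
$\sum_k\nu_k\mu_k^2\le nL$, and the smoothing spline multiplies $\bar Y_k$ by
$(1+\alpha\nu_k)^{-1}$. Here $\nu_k=0$ for $k\le m$. Assume that the design is
regular in the sense that $\nu_k\asymp k^{2m}$ for $m<k\le n$, uniformly in $n$
(cf.\ \cite{S}). Then for $1/n\le\alpha\le1$
\[
W(\alpha)\asymp D(\alpha)\asymp\alpha^{-1/(2m)},\qquad B(\alpha)\le nL\alpha .
\]
Thus Theorem~\ref{th2} applies with $\alpha_{\min}=1/n$ and a small constant
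$\alpha_{\max}$. Taking $\alpha=(\sqrt{\log n}/n)^{4m/(4m+1)}$ in the
definition of $r$, we recover the rate found in \cite{GK}: for fixed
$m,L,\sigma,\epsilon$,
\[
\sup_f\E\Delta(\widehat\sigma^2_{\widehat\alpha})
=O\bigl(n^{1/(4m+1)}(\log n)^{2m/(4m+1)}\bigr).
\]

\section{Appendix}

\subsection{An auxiliary result}

\begin{lemma}\label{lem}
Let $Z\in\mathbb R^n$ have independent coordinates, let
$\mathcal C\subset[0,\infty)^n$ be a chain, and suppose that
$\psi_a(t)=\log\E e^{t\langle a,Z\rangle}$ is finite for $a\in\mathcal C$ and
$0<t\le t_0$. If a function $v:\mathcal C\to\mathbb R$ and a finite measure
$\pi$ on $(0,t_0]$ satisfy
\begin{equation}\label{mix}
\int e^{tv(a)-\psi_a(t)}\,\pi(dt)\ge\delta>0
\qquad\text{for all }a\in\mathcal C,
\end{equation}
then
\[
\E\sup_{a\in\mathcal C}\bigl[\langle a,Z\rangle-v(a)\bigr]_+
\le\frac1\delta\int\frac{\pi(dt)}{t}.
\]
\end{lemma}

\noindent\textsc{Proof.} The supremum may be taken over a countable dense
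subset of the graph of $v$. By monotone convergence it therefore suffices to
treat a finite chain $a^1\le\dots\le a^J$.

Let $\Prob_j^t$ be the probability measure with density
$\exp\{t\langle a^j,Z\rangle-\psi_{a^j}(t)\}$ with respect to $\Prob$. The
coordinates of $Z$ remain independent under it. Passing from $\Prob^t_{j-1}$ to
$\Prob^t_j$ reweights the law of $Z_k$ by a nondecreasing function, a multiple
of $\exp\{t(a^j_k-a^{j-1}_k)z\}$, and so makes $Z_k$ stochastically larger.
Coupling each coordinate by the quantile transform gives
$\Prob_j^t(A)\ge\Prob_{j-1}^t(A)$ for every event $A$ whose indicator is a
coordinatewise nondecreasing function of $Z$.

Fix $y>0$. Since the vectors $a^i$ are nonnegative, the events
\[
A_0=\varnothing,\qquad
A_j=\Bigl\{\max_{i\le j}\bigl[\langle a^i,Z\rangle-v(a^i)\bigr]>y\Bigr\}
\]
are of this kind. Hence
\[
\sum_{j=1}^J\Prob_j^t(A_j\setminus A_{j-1})
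\le\Prob_1^t(A_1)+\sum_{j=2}^J
\bigl[\Prob_j^t(A_j)-\Prob_{j-1}^t(A_{j-1})\bigr]=\Prob_J^t(A_J)\le1 .
\]
On $A_j\setminus A_{j-1}$ we have $\langle a^j,Z\rangle>v(a^j)+y$. Inserting
this into the density of $\Prob_j^t$, we get
\[
\sum_{j=1}^J\Prob(A_j\setminus A_{j-1})\,e^{tv(a^j)-\psi_{a^j}(t)}\le e^{-ty}.
\]
Integration against $\pi$ yields $\delta\,\Prob(A_J)\le\int e^{-ty}\pi(dt)$.
It remains to integrate over $y>0$. $\quad\blacksquare$

\subsection{Proof of Theorem \ref{th1}}

We apply Lemma~\ref{lem} with $Z_k=\pm(\xi_k^2-1)$, once for each sign, and
with $v(a)=U_1(\|a\|^2)$ and
\[
\pi(dt)=\sqrt{D_0}\,\Bigl(\log\frac{e}{t\sqrt{D_0}}\Bigr)^{-1-\epsilon}dt,
\qquad 0<t\le t_0=D_0^{-1/2}.
\]
Since $\int t^{-1}\pi(dt)=\sqrt{D_0}/\epsilon$, we only have to check
\eqref{mix} with an absolute constant $\delta$.

Fix $a$ and write $D=\|a\|^2=D_0e^\ell$. As $0\le a_k\le1$ and
$2t\le2/\sqrt5<1$,
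\[
\psi_a(t)=\sum_{k=1}^n\sum_{j\ge2}\frac{(\pm2ta_k)^j}{2j}\le Dt^2+CDt^3 .
\]
Next, $v(a)=2u\sqrt D$, where $u\ge0$ and
\[
u^2=\bigl[\ell/2+(1+\epsilon)\log\ell\bigr]_+\le5\ell/4,
\]
because $\log\ell\le\ell/e$. In particular,
$ue^{-\ell/2}\le\sqrt{5/(4e)}<3/4$.

Consider the interval $I=\{t:\ u+1/8\le t\sqrt D\le u+1/4\}$, which lies next
to the maximizer of $tv(a)-Dt^2$. On $I$ we have
$e^{-\ell/2}/8\le t\sqrt{D_0}\le1$. Therefore $I\subset(0,t_0]$ and
\[
\pi(I)\ge\frac{e^{-\ell/2}}{8(4+\ell)^{1+\epsilon}} .
\]
On $I$ we also have $Dt^3\le(u+1)^3e^{-\ell/2}\le C$, so that
\[
tv(a)-\psi_a(t)\ge u^2-(t\sqrt D-u)^2-CDt^3\ge u^2-C .
\]
Thus the integral in \eqref{mix} is at least a positive absolute constant times
\[
\frac{e^{u^2-\ell/2}}{(4+\ell)^{1+\epsilon}}
=\frac{\max\{e^{-\ell/2},\,\ell^{1+\epsilon}\}}{(4+\ell)^{1+\epsilon}}
\ge\frac1{50}.
\]
For the last inequality, use the first entry of the maximum when $\ell\le1$ and
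the second when $\ell>1$. $\quad\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

By scaling we may take $\sigma=1$. We mostly omit the argument $\alpha$, and
write $V=V_\epsilon(\alpha)$, $U=U_1(D(\alpha))$ and $N=\|\xi\|^2$. The signed
error and the shifted criterion are
\[
x=n\widehat\sigma_\alpha^2-N,\qquad
T=(n+V)\widehat\sigma_\alpha^2-N=\Bigl(1+\frac Vn\Bigr)x+\frac{VN}{n}.
\]
For fixed $\alpha$ we have $\E x=(1+q)B$, and so $\E T=(1+V/n)(1+q)B+V$. Since
$\widehat\alpha$ minimizes $T$,
\begin{equation}\label{ET}
\E T(\widehat\alpha)\le r .
\end{equation}
It remains to bound $\gamma|x|-T$ uniformly in $\alpha$.

Introduce the three processes
\[
\zeta=\sum_{k=1}^n g_k(\xi_k^2-1),\quad
\eta=\sqrt{\frac Dn}\,(n-N),\quad
\theta=-2\sum_{k=1}^n(1-g_k)\mu_k\xi_k-B,
\]
and put
\[
M=\sup_{\alpha\in\A}[\zeta-U]_++\sup_{\alpha\in\A}[\eta-U]_+
+\sup_{\alpha\in\A}[\theta]_+ .
\]
Theorem~\ref{th1} bounds the means of the first two suprema, the chains being
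$\{g(\alpha)\}$ and $\{\sqrt{D(\alpha)/n}\,(1,\dots,1)\}$. For the third, use
Lemma~\ref{lem} with $Z_k=-2\mu_k\xi_k$, $a_k=1-g_k$,
$v(a)=\sum_k a_k\mu_k^2$, and $\pi$ the unit mass at $t=1/2$. Here
$\psi_a(1/2)=\frac12\sum_k a_k^2\mu_k^2\le v(a)/2$, so \eqref{mix} holds with
$\delta=1$, and the third supremum has mean at most $2$. Altogether,
\begin{equation}\label{EM}
\E M\le C\sqrt{D_0}/\epsilon .
\end{equation}

Define the deterministic coefficients
\[
c=\Bigl(1+\gamma+\frac Vn\Bigr)(1+q),\qquad b=\frac{cW+V}{\sqrt{nD}} .
\]
By $D\le n$, Condition A and \eqref{pen},
\[
\frac{W+V}{n}\le\frac{W+V}{\sqrt{nD}}
\le K\sqrt{\frac{D(\alpha_{\min})}{n}}+C_\epsilon\sqrt{\frac{\log n}{n}}
\longrightarrow0 .
\]
Hence $c\to1+\gamma$ and $b\to0$ uniformly on $\A$. As $\gamma<\epsilon$, we
can choose $n_\gamma$ so that $W<n$ and $c+b\le1+\epsilon\le2$ on $\A$ for all
$n\ge n_\gamma$. We claim that then
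\begin{equation}\label{point}
\gamma|x|\le T+2M\qquad\text{for all }\alpha\in\A .
\end{equation}

If $x\ge0$, this is clear, since $\gamma x\le x\le T$. Suppose that $x<0$. The
sum in \eqref{est} equals $N-W-\zeta-\theta$, whence
\[
-x=(1+q)\Bigl[\zeta+\theta+\frac{W(n-N)}{n}\Bigr].
\]
Using $(n-N)/n=\eta/\sqrt{nD}$ and then $V\ge(1+\epsilon)U$, we obtain
\begin{align*}
\gamma|x|-T&=-\Bigl(1+\gamma+\frac Vn\Bigr)x+\frac{V(n-N)}{n}-V\\
&=c(\zeta+\theta)+b\eta-V\\
&\le(c+b)U-V+2M\le2M,
\end{align*}
which proves \eqref{point}.

Finally, $\Delta(\widehat\sigma^2_{\widehat\alpha})=|x(\widehat\alpha)|$. Set
$\alpha=\widehat\alpha$ in \eqref{point} and take expectations. Together with
\eqref{ET} and \eqref{EM}, this gives \eqref{main}. $\quad\blacksquare$

\end{document}
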